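# Invariant Terminal Sets for MPC: Extra Ellipsoids Halve the Worst-Case Loss Exponent, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pre-conditioning method of Pu, Zeilinger and Jones for the fast alternating minimization algorithm (FAMA) reshapes a terminal ellipsoid while keeping it invariant. We determine how much can be gained by intersecting $m$ ellipsoids and half-spaces instead. Consider stable closed loops with $n$ states whose trajectories overshoot the desired ellipsoid by at most a fixed factor $M>1$, and let $\alpha=(2/\pi)\arccos(1/M)$. In the worst case, the best invariant inner approximation with $m$ constraints loses a scaling factor $n^{\alpha+o(1)}/\min\{m,n\}^{\alpha/2}$, uniformly in $m$. Thus $n$ ellipsoids halve the exponent, and no number of constraints fixed in advance does better. For conditioning, the exponent does not improve: for any prescribed $m$ and loss, some closed loop forces an ellipsoid of condition number at least $n^{2\alpha-o(1)}$. The worst-case loops are stiff, lightly damped and depend on $m$. The bounds concern the terminal set rather than iteration counts.

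## 1. INTRODUCTION

First-order methods are attractive for real-time model predictive control (MPC) because their computation time can be bounded in advance. Pu et al. [2014, 2017] derive such bounds for FAMA and improve them by pre-conditioning polytopic and ellipsoidal constraints. Unusually, their method changes the terminal set itself. It selects a well-conditioned ellipsoid, imposes invariance by a matrix inequality, and scales the result to an inner approximation.

Invariance may force this ellipsoid far from the desired shape. Since FAMA handles each constraint by a separate projection, a natural remedy is to intersect many ellipsoids and half-spaces, none of which has to be invariant alone.

Such intersections are well established. The maximal admissible set of Gilbert and Tan [1991] is one, but its number of constraints depends on the dynamics. Invariant polytopes need many facets when modes are lightly damped, see Blanchini and Miani [2008]. Maxima of quadratic forms serve as Lyapunov functions in Goebel et al. [2006] and Ahmadi et al. [2014]. Ahmadi and Jungers [2016] show that switched systems can need arbitrarily many forms. For a single stable matrix, an invariant ellipsoid always exists, and the question is the quality of the approximation.

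For $m=1$, this is the classical problem of similarity to a contraction. Bourgain [1986] gives a logarithmic bound for polynomially bounded matrices. The preprint arXiv:2612.44172 gives a sharp comparison between the best quadratic Lyapunov bound and the transient peak. Examples built from conditional bases appear in McCarthy and Schwartz [1965], Kalton and Le Merdy [2002], Spijker et al. [2003] and Nikolski [2014].

Our subject is the dependence on $m$, for which we know of no earlier sharp bound. For fixed overshoot $M>1$, the contributions are:

- **Lower bound:** For every $m$, some closed loop forces a loss of at least $n^{\alpha-o(1)}/\min\{m,n\}^{\alpha/2}$. Arbitrary centres, cylinders and half-spaces are allowed (Theorem 3.4).
- **Matching construction:** For every stable closed loop with overshoot at most $M$, an intersection of $m$ centred ellipsoids achieves this loss up to a factor $n^{o(1)}$ (Theorem 4.9).
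- **Conditioning:** For any prescribed $m$ and loss, extra constraints do not improve the worst-case exponent of the largest condition number. The examples can be realized as LQR loops (Theorem 3.4 and Corollary 5.1).

## 2. TERMINAL SETS WITH SEVERAL CONSTRAINTS

### 2.1 Notation

The symbol $\|\cdot\|$ denotes a Euclidean norm or the induced operator norm. For $Q\succeq0$, we write $Q(x)=x^TQx$. The ratio of the extreme eigenvalues of $Q$ is $\operatorname{cond}Q$. Throughout, $M>1$ is fixed and
$$\alpha=\frac2\pi\arccos\frac1M\in(0,1).$$

### 2.2 The approximation problem

Consider $x_{t+1}=Ax_t+Bu_t$ with a given terminal gain $K$, and let $T=A+BK\in\mathbb R^{n\times n}$. We choose coordinates in which the desired ellipsoid is the unit ball $\mathbb B$. It may be an ellipsoidal state constraint. It may also be the shape returned by Problem 4.2 of Pu et al. [2014] without the invariance condition, scaled to satisfy the state and input constraints.

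**Assumption 2.1.** The spectral radius of $T$ is less than one, and $\|T^k\|\le M$ for all $k\ge0$.

**Problem 2.2.** Minimize the *loss* $D$ over matrices $Q_i\succeq0$ and linear functionals $b_i$, subject to
$$\Omega=\{x\mid Q_i(x)+b_i(x)\le1,\ i=1,\dots,m\},\qquad T\Omega\subseteq\Omega,\qquad D^{-1}\mathbb B\subseteq\Omega\subseteq\mathbb B .$$

Every half-space and every set $\{\|Ex-e\|\le1\}$ with the origin in its interior can be written as one such constraint. Let $D_M(n,m)$ be the supremum of the optimal value over all $T$ satisfying Assumption 2.1. Theorems 3.4 and 4.9 give, uniformly in $m$,
$$D_M(n,m)=\frac{n^{\alpha+o(1)}}{\min\{m,n\}^{\alpha/2}}\qquad(n\to\infty).\tag{1}$$

**Remark 2.3.** The order of the quantifiers matters. For a fixed $T$, finitely many of the constraints $\|T^kx\|\le1$ define an invariant set with loss at most $M$. By (1), no budget $m=m(n)$ guarantees a bounded loss, however fast it grows.

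## 3. LOWER BOUNDS

We construct a closed loop in which each mode rotates many times and then decays before the next mode starts to move. In the limit, these rotations force the essential constraints to decouple the modes.

### 3.1 A lightly damped closed loop

Fix $0<\beta<\alpha$. In this section, $c$ and $C$ denote positive constants depending only on $M$ and $\beta$. Identify $\mathbb R^{2r}$ with the complex polynomials $x(z)=\sum_{j=1}^rx_jz^j$, and define
$$Z_{j,\omega}x=\omega x_jz^j+\sum_{l>j}x_lz^l,\qquad S_j=\{x\mid x_1=\dots=x_{j-1}=0\}.$$

The next lemma modifies the power weights used by Kalton and Le Merdy [2002]. Its angle estimate is the argument of Helson and Szegő [1960].

**Lemma 3.1.** There is $M'<M$ such that, for every $r$, some Euclidean norm satisfies $\|Z_{j,\omega}\|\le M'$ for all $j$ and $|\omega|\le1$, and
$$\Big\|\sum_{j=1}^rz^j\Big\|^2\ge cr^{1+\beta},\qquad \Big\|\sum_{j\in J}(-z)^j\Big\|^2\le C|J|^{1-\beta}\tag{2}$$
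for every interval $J\subseteq\{1,\dots,r\}$.

**Proof.** Let $\theta=\pi\beta/2$ and $0<\xi<1$. Define
$$s=\Big(\frac{1+z}{1-z}\Big)^\beta,\qquad h=\frac{1+\xi s}{1+\xi/s}=s\,\frac{1+\xi s}{s+\xi},\qquad w=|h|.$$
Set $\|x\|^2=\int|x|^2w$, with normalized measure on the unit circle. There $\arg s=\pm\theta$, and the two expressions for $h$ give $|\arg h|\le\theta$. Since $\operatorname{Re}s\ge0$,
$$\xi|s|\le w\le|s|/\xi,\qquad (1+|s|^{-1})^{-1}\le w\le1+|s|.\tag{3}$$
These inequalities also hold in the disc, so $h$ belongs to the Hardy space $H^1$.

Suppose every power of $z$ in $f$ is lower than every power in $g$. Then $\int g\bar fh=0$. Since $|w-h\cos\theta|\le w\sin\theta$, we obtain $|\langle g,f\rangle|\le\sin\theta\,\|f\|\|g\|$. Hence $\|g\|\le\|f+g\|/\cos\theta$.

If $v_j=0$, then
$$|\langle v,z^j\rangle|=\Big|\int v\bar z^j(w-1)\Big|\le\kappa\|v\|\|z^j\|,\qquad \kappa^2=\frac{\int(w-1)^2/w}{\int w}.$$
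By (3) and dominated convergence, $\kappa\to0$ as $\xi\to0$. Write $x=f+e+g$, where the terms contain the powers below, equal to and above $j$. Then
$$\|\omega e+g\|^2\le\frac{1+\kappa}{\cos^2\theta}\big(\|e\|^2+\|f+g\|^2\big)\le\frac{1+\kappa}{(1-\kappa)\cos^2\theta}\|x\|^2.$$
Fix $\xi$ so that the last factor is less than $M^2$.

By (3), $w(e^{it})$ is comparable to $|\cot(t/2)|^\beta$. Integration over $|t|\le1/r$ gives the first bound in (2). After a shift by $\pi$, the second integral is at most
$$C\int_0^\pi\min\{|J|^2,t^{-2}\}\tan^\beta(t/2)\,dt\le C|J|^{1-\beta}.\qquad∎$$

For $0<\sigma<1$, let $T_\sigma$ multiply $x_j$ by $\lambda_j=\exp((i-\sigma)\sigma^{2j})$.

**Lemma 3.2.** For small $\sigma$, the matrix $T_\sigma$ satisfies Assumption 2.1. Every $Z_{j,\omega}$ with $|\omega|=1$ is a limit of powers $T_\sigma^{k(\sigma)}$ as $\sigma\to0$.

**Proof.** Given $k$, take the largest $j\le r$ with $k\ge\sigma^{1/2-2j}$, or $j=1$ if there is none. Then $|\lambda_l^k|\le\exp(-\sigma^{-1/2})$ for $l<j$, and $|\lambda_l^k-1|\le2\sqrt\sigma$ for $l>j$. Thus $T_\sigma^k-Z_{j,\lambda_j^k}\to0$ uniformly in $k$, and Lemma 3.1 gives the first claim.

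For $\omega=e^{it}$ with $0<t\le2\pi$, take $k(\sigma)=\lfloor t\sigma^{-2j}\rfloor$. ∎

### 3.2 Decoupling of the constraints

The gauge of the $i$-th constraint and the gauge of $\Omega$ are
$$\gamma_i=\tfrac12\Big(b_i+\sqrt{b_i^2+4Q_i}\Big),\qquad\gamma=\max_i\gamma_i.$$
The data can be recovered from the gauge:
$$b_i(x)=\gamma_i(x)-\gamma_i(-x),\qquad Q_i(x)=\gamma_i(x)\gamma_i(-x).\tag{4}$$

**Lemma 3.3.** Suppose $\gamma(x)>0$ for $x\ne0$, and $\gamma(Z_{j,\omega}x)\le\gamma(x)$ for all $x$, $j$ and $|\omega|=1$. Then there are nonempty index sets $\mathcal I_1\supseteq\dots\supseteq\mathcal I_r$ such that $\gamma=\max_{i\in\mathcal I_j}\gamma_i$ on $S_j$, and
$$b_i(e)=0,\qquad Q_i(e+y)=Q_i(e)+Q_i(y)\tag{5}$$
for all $i\in\mathcal I_j$, $e\in\mathbb Cz^j$ and $y\in S_{j+1}$.

**Proof.** Start from $\mathcal I_0=\{1,\dots,m\}$. Choose a minimal $\mathcal I_j\subseteq\mathcal I_{j-1}$ that represents $\gamma$ on $S_j$.

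Fix $i\in\mathcal I_j$ and work inside $S_j$. By minimality, $\gamma_i=\gamma>0$ on a nonempty open set $O$. The maps $Z_{j,\omega}$ with $|\omega|=1$ form a group of rotations of $S_j$, so they preserve $\gamma$. The derivative of $\gamma_i$ along these rotations therefore vanishes on $O$.

The function $\gamma_i$ is real analytic outside the kernel of the form $b_i^2+4Q_i$. If this kernel has codimension at least two, its complement is connected, and the derivative vanishes on the whole complement. An orbit not contained in the kernel meets it only finitely often. By continuity, $\gamma_i$ is rotation invariant.

If the kernel is a hyperplane $\{a=0\}$, then $b_i$ and $Q_i$ are multiples of $a$ and $a^2$. Locally on $O$, the gauge $\gamma_i$ is a nonzero multiple of $a$. Hence $a$ is rotation invariant, and so is $\gamma_i$.

By (4), both $b_i$ and $Q_i$ are invariant. Taking $\omega=-1$ gives (5). ∎

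**Theorem 3.4.** Let $0<\beta<\alpha$. There is $c=c(M,\beta)>0$ such that, for all $n\ge2$, $m\ge1$ and $D\ge1$, some $T$ satisfying Assumption 2.1 has the following property. If $(Q_i,b_i)_{i\le m}$ is feasible for Problem 2.2 with loss $D$, then:

(a) $D\ge c\,n^\beta/\min\{m,n\}^{\beta/2}$.

(b) Some $Q_i$ is nonzero and satisfies $\operatorname{cond}Q_i\ge c\,n^{2\beta}$.

**Proof.** We may assume $n=2r$. For odd $n$, add an orthogonal coordinate with eigenvalue $1-\sigma$, and restrict $\Omega$ to the original subspace.

We show that $T_\sigma$ works for all sufficiently small $\sigma$. Consider any sequence $\sigma\to0$ with feasible data of loss $D$. The inclusion $D^{-1}\mathbb B\subseteq\Omega$ gives
$$Q_i(x)\le D^2\|x\|^2,\qquad|b_i(x)|\le D\|x\|.$$
Along a subsequence, the data converge and the gauges converge locally uniformly. The limit satisfies $\gamma(x)\ge\|x\|$. By Lemma 3.2, it satisfies the hypothesis of Lemma 3.3. It suffices to prove (a) and (b) for every such limit and then halve the constant, since $\operatorname{cond}$ is continuous, with values in $[1,\infty]$, at nonzero matrices.

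Partition $\{1,\dots,r\}$ into $p\le\min\{m,r\}$ intervals on which $\mathcal I_j$ is constant. For one such interval $J$, put
$$f=\sum_{j\in J}z^j,\qquad\tilde f=\sum_{j\in J}(-z)^j,\qquad y=\sum_{j>\max J}z^j.$$
Choose $i\in\mathcal I_{\min J}$ with $t:=\gamma(f+y)=\gamma_i(f+y)$. Applying (5) for each $j\in J$ gives
$$b_i(f+y)=b_i(y),\qquad Q_i(f+y)=Q_i(y)+Q_i(\tilde f).$$
Thus $t\ge\gamma_i(y)$. By (4),
$$(t-\gamma_i(y))(t+\gamma_i(-y))=t^2-tb_i(y)-Q_i(y)=Q_i(\tilde f).$$
Since $t^2-\gamma_i(y)^2\le2t(t-\gamma_i(y))$, we obtain
$$\gamma(f+y)^2\le\gamma(y)^2+2D^2\|\tilde f\|^2.$$
Summing over the intervals, and using (2) and concavity, yields
$$cr^{1+\beta}\le CD^2\sum_J|J|^{1-\beta}\le CD^2p^\beta r^{1-\beta}.$$
This proves (a).

For (b), take $i\in\mathcal I_r$. On $S_r$, the functional $b_i$ vanishes and $\gamma_i$ does not, so $Q_i\ne0$. Since $i$ belongs to every $\mathcal I_j$, equation (5) gives $Q_i(\sum_jz^j)=Q_i(\sum_j(-z)^j)$. By (2), $\operatorname{cond}Q_i\ge cr^{2\beta}$. ∎

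## 4. A MATCHING CONSTRUCTION

We sort the modes by decay rate and bound how strongly modes with different rates can reinforce each other. This gives a family of quadratic forms, each almost invariant up to its own time scale. The terminal set uses $m$ of them, arranged so that each form is dominated by the next whenever it would increase.

### 4.1 Notation

In this section, $n$ is large and $C$ depends only on $M$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and set
$$\Gamma=n^{10},\qquad\eta=n^{-6},\qquad d(\lambda)=1-|\lambda|.$$

Let $\mathcal P$ be the class of operators satisfying Assumption 2.1 on complex Hilbert spaces of dimension at most $n$. Below, $T\in\mathcal P$, and eigenvalues are counted with multiplicity.

A *part* of $T$ is the operator induced on $Y/Z$, where $Z\subseteq Y$ are invariant subspaces. Parts and adjoints belong to $\mathcal P$. If $f(T)$ has norm at most $\eta$ on $Y/Z$, then $f(T)y$ is within $\eta\|y\|$ of $Z$ for all $y\in Y$.

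An eigenvalue has *level* $a\in\{0,1,\dots\}$ if $\Gamma^{-a-1}<d(\lambda)\le\Gamma^{-a}$. For a set $\Lambda\subseteq\mathbb C$, the sum of the corresponding generalized eigenspaces is $X(\Lambda)$. For an interval $I=[a,b]$ of levels, we write $X(I)$ or $X[a,b]$.

### 4.2 Estimates on one time scale

**Lemma 4.1.** If $T$ has spectral radius $r\le1/n$, then $\|T^n\|\le2Mnr$. If $d\ge\delta$ on the spectrum, then $\sum_k\|T^k\|\le Cn^2/\delta$.

**Proof.** The Cayley–Hamilton theorem gives $\|T^n\|\le M((1+r)^n-1)\le2Mnr$. Apply this to $T^k$ with $k=\lceil\log(4Mn)/\delta\rceil$. Then $\|T^{kn}\|\le1/2$, so the sum is at most $2Mkn$. ∎

For an analytic matrix function $\Phi(z)=\sum\Phi_kz^k$ on the unit disc, let $\Phi(T)=\sum\Phi_k\otimes T^k$. The next estimate is a form of an inequality of Peller [1982].

**Lemma 4.2.** With $\tau=\sum_k\|T^k\|$,
$$\|\Phi(T)\|\le\|\Phi(0)\|+C\int_0^1\min\{1,t\tau\}\max_{|z|=1-t}\|\Phi'(z)\|\,dt.$$

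**Proof.** Comparison of coefficients gives
$$\Phi(T)-\Phi(0)\otimes I=\int_0^14r\log\frac1r\ \operatorname*{mean}_{|z|=r}\big[\Phi'(z)\otimes T(I-\bar zT)^{-2}\big]\,dr.$$
Pair this identity with two unit vectors, moving one resolvent onto each. By Parseval's identity, each resulting vector has mean square norm at most $M^2\min\{(1-r)^{-1},\tau\}$. The Cauchy–Schwarz inequality and $r\log(1/r)\le1-r$ finish the proof. ∎

We use two published facts.

- **Paulsen [1984]:** Suppose $\|\Phi(T)\|\le s$ for all matrix polynomials of norm at most one on the disc. Then some Hermitian form $q$ satisfies $\|x\|^2\le q(x)\le s^2\|x\|^2$ and $q(Tx)\le q(x)$.
- **Carathéodory's inequality:** Suppose $\psi$ is analytic, $|\psi|\le1$ on the disc, and $\psi(0)$ is real. Then every Taylor coefficient of $1-\psi$ has modulus at most $2(1-\psi(0))$.

**Lemma 4.3.** Suppose $d\le\delta\le1$ on the spectrum of $T$.

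(a) If also $d\ge\delta/\Gamma^2$, some Hermitian form satisfies $\|x\|^2\le q(x)\lesssim\|x\|^2$ and $q(Tx)\le q(x)$.

(b) In any case, some Hermitian form satisfies $\|x\|^2\le q(x)\lesssim\|x\|^2$ and $q(Tx)\le(1+\delta)^2q(x)$. In a $q$-orthonormal Schur basis, the off-diagonal part of $T$ has norm at most $4n\delta$.

**Proof.** (a) Let $\psi$ be the Blaschke product whose zeros are the eigenvalues, normalized by $\psi(0)=\prod|\lambda|\ge1-n\delta$. Let $\|\Phi\|\le1$ on the disc, and put $\Phi_1=(1-\psi)\Phi$. Then $\Phi_1(T)=\Phi(T)$.

On $|z|=1-t$, we have $\|\Phi_1\|\le2\min\{1,n\delta/t\}$. Cauchy's estimate gives $\|\Phi_1'\|\le C\min\{1,n\delta/t\}/t$. By Lemmas 4.1 and 4.2,
$$\|\Phi(T)\|\le C(1+\log^+(n\delta\tau))\le C\log n.$$
Paulsen's theorem gives $q$.

(b) Apply (a) to $T/(1+\delta)$, whose values of $d$ lie between $\delta/(1+\delta)$ and $2\delta/(1+\delta)$. The $2\times2$ principal submatrices of a triangular contraction $(t_{ij})$ are contractions. Hence $|t_{ij}|^2\le(1-|t_{ii}|^2)(1-|t_{jj}|^2)$ for $i<j$. Each off-diagonal entry of $T$ therefore has modulus at most $4\delta$. ∎

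**Lemma 4.4.** For every integer $a\ge0$, there is a function $\Psi_a$ of $T$ with the following properties: $\|\Psi_a\|\lesssim1$, its range lies in $X[0,a]$, and $\|I-\Psi_a\|\le\eta$ on every part whose levels are below $a$. The same properties hold for $\Psi_a^*$ relative to $T^*$.

**Proof.** Let $\delta=\Gamma^{-a-1}$. Take the Blaschke product $b$ with zeros $\lambda/(1+\delta)$, where $\lambda$ runs over the eigenvalues of level above $a$, normalized by $b(0)>0$. Put $\psi(z)=b(z/(1+\delta))$ and $\Psi_a=\psi(T)$. The zeros give the range condition.

Since $\psi(0)\ge1-2n\delta$, the coefficients of $1-\psi$ are bounded by $4n\delta$. Together with Cauchy's estimate, this gives
$$|\psi'(z)|\le\min\{(t+\delta)^{-1},4n\delta/t^2\},\qquad |z|=1-t.$$
Lemma 4.2 yields $\|\Psi_a\|\le C\log n$.

On a part with levels below $a$, we have $d>\Gamma\delta$. Lemma 4.1 bounds $\|I-\Psi_a\|$ there by $Cn^3/\Gamma\le\eta$. Conjugating the zeros gives the adjoint statement. ∎

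### 4.3 Sums over different time scales

Let $U(\nu)$ be the smallest constant $U\ge1$ such that
$$\Big\|\sum_ix_i\Big\|^2\le U\sum_i\|x_i\|^2\tag{6}$$
for all $T\in\mathcal P$ of dimension at most $\nu$, all pairwise disjoint level intervals $I_i$, and all $x_i\in X(I_i)$. Clearly $U(\nu)\le\max\{1,\nu\}$. Two lemmas prepare the bound with the sharp exponent.

**Lemma 4.5.** Let $0<\theta<\pi/2$. Suppose $|\langle f,g\rangle|\le\sin\theta\,\|f\|\|g\|$ for every $j$, every $f\in\operatorname{span}(y_1,\dots,y_j)$ and every $g\in\operatorname{span}(y_{j+1},\dots,y_p)$. Then
$$\Big\|\sum_jy_j\Big\|^2\le\frac{C\,p^{2\theta/\pi}\log(4p)}{1-\sin\theta}\sum_j\|y_j\|^2 .$$

**Proof.** Discard zero vectors, and let $Y$ have the normalized $y_j$ as columns. Forward and backward orthogonalization give $Y=O_1R_1=O_2R_2$. Here the $O_i$ have orthonormal columns, $R_1$ is upper triangular and $R_2$ is lower triangular.

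For each $j$, the corner of $O_2^*O_1$ with row indices above $j$ and column indices at most $j$ has norm at most $\sin\theta$. By the distance formula of Arveson [1975], the largest such corner norm equals the distance to the upper triangular matrices. Let $W$ attain this distance. Then $h=R_2^*WR_1$ is upper triangular, and
$$\big|v^*hv-\|Yv\|^2\big|\le\sin\theta\,\|Yv\|^2 .$$
Thus $\|Y\|^2\le\|h\|/(1-\sin\theta)$. The numerical range of $h$ lies in the sector $|\arg z|\le\theta$, and its eigenvalues satisfy $0<|\mu_j|\le2$.

Put $\epsilon=1/\log(4p)$ and $k=\pi/(2\theta+2\epsilon)$. For $|\arg z|\ge\theta+\epsilon$, we have $\|z(z-h)^{-1}\|\le1/\sin\epsilon$. In the sector $|\arg z|\le\theta+\epsilon$, multiply this function by
$$b(z)=\prod_j\frac{z^k-\mu_j^k}{z^k+\overline{\mu_j^k}} .$$
This removes the poles, and $|b|=1$ on the boundary. By the maximum principle, the product has norm at most $1/\sin\epsilon$.

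For $|z|=r:=2(4p)^{1/k}$ in the sector, $|b(z)|\ge(1-1/(2p))^p\ge1/2$. Cauchy's formula on the circle $|z|=r$ now gives $\|h\|\le2r/\sin\epsilon$, which proves the claim. ∎

**Lemma 4.6.** Suppose $d\le\delta\le1/\Gamma$ on the spectrum of $T$. Suppose also that every closed disc of radius $\Gamma\delta$ centred on the unit circle contains at most $\nu$ eigenvalues. Then (6) holds for $T$ with a constant $\lesssim U(\nu)$.

**Proof.** Let $k_0=\lceil1/(10n\delta)\rceil$ and $S_\zeta=\sum_{k<k_0}\zeta^{-k}T^k$ for $|\zeta|=1$. Lemma 4.3(b) gives $q(Tx)\ge(1-5n\delta)^2q(x)$. Hence $\|x\|\lesssim\|T^kx\|$ for $k<k_0$. By Parseval's identity,
$$k_0\|x\|^2\lesssim\operatorname*{mean}_\zeta\|S_\zeta x\|^2\le k_0M^2\|x\|^2 .\tag{7}$$

Let $\Lambda_\zeta$ be the disc centred at $\zeta$, and let $\Delta(\zeta)$ be the distance from $\zeta$ to the eigenvalues outside it. Let $y_i(\zeta)$ be the orthogonal projection of $S_\zeta x_i$ onto $X(I_i)\cap X(\Lambda_\zeta)$.

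On the quotient of $X(I_i)$ by this subspace, Lemma 4.3(b) gives $\|(\zeta-T)^{-1}\|\lesssim1/\Delta(\zeta)$. Summing the geometric series yields
$$\|S_\zeta x_i-y_i(\zeta)\|\lesssim\|x_i\|/\Delta(\zeta).$$
Each set $\{\zeta:|\zeta-\lambda|\le t\}$ has normalized measure at most $t$. Consequently,
$$\operatorname{mean}\Delta^{-2}\le2n/(\Gamma\delta)\le20n^2k_0/\Gamma.$$

Apply (6) to the $y_i(\zeta)$ inside $X(\Lambda_\zeta)$. At most $n$ of the $x_i$ are nonzero, so (7) gives
$$k_0\Big\|\sum_ix_i\Big\|^2\lesssim k_0\big(U(\nu)+n^3/\Gamma\big)\sum_i\|x_i\|^2.\qquad∎$$

**Lemma 4.7.** For every $0<\varepsilon<1$ and all sufficiently large $n$, we have $U(\nu)\le n^\varepsilon\nu^\alpha$ for $1\le\nu\le n$.

**Proof.** We show, uniformly for integers $2\le L\le n$, that
$$U(\nu)\lesssim L^\alpha U(\nu/L)+L^3.\tag{8}$$
Taking $L=\lceil n^{\varepsilon/5}\rceil$ and iterating $\lceil\log\nu/\log L\rceil\le5/\varepsilon+1$ times proves the lemma.

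*Step 1: Groups.* Order the intervals in (6), omitting those without eigenvalues. Mark an interval whenever the number of eigenvalues accumulated since the previous mark exceeds $\nu/L$. There are fewer than $L$ marks.

Put $g=(L+1)^2+2$. Set aside each marked interval and its $g-1$ successors. By the Cauchy–Schwarz inequality, their vectors contribute the term $L^3$ in (8). Restrict $T$ to the remaining intervals.

These form consecutive groups $G_1,\dots,G_p$ with $p\le L$, each containing at most $\nu/L$ eigenvalues. Let $b_l$ be the largest eigenvalue level in $G_l$. All later groups satisfy $d\le\delta_l:=\Gamma^{-b_l-g}$.

*Step 2: Recurrence times.* Call an eigenvalue *$l$-heavy* if it lies in a closed disc of radius $\Gamma\delta_l$, centred on the unit circle, that contains more than $\nu/L$ eigenvalues. It is then $l'$-heavy for all $l'\le l$.

A maximal disjoint family of such discs has fewer than $L$ members. Every $l$-heavy eigenvalue is within $3\Gamma\delta_l$ of one of their centres. By Dirichlet's simultaneous approximation theorem, some multiple $k_l$ of $\Gamma^{b_l+1}$ satisfies
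$$\Gamma^{b_l+1}\le k_l\le\Gamma^{L(L+1)+b_l+1},\qquad|\zeta^{k_l}-1|\le2\pi\Gamma^{-L-1}$$
at all these centres $\zeta$. The choice of $g$ gives $k_l\Gamma\delta_l\le\Gamma^{-L-1}$. Hence $|1-\lambda^{k_l}|\le10\Gamma^{-L-1}$ for $l$-heavy $\lambda$. For $\lambda$ in $G_l$, we have $|\lambda|^{k_l}\le1/e$.

Define $\chi(z)=\sum_{l=1}^p\Gamma^{-l}(1-z^{k_l})$. Every summand has positive real part in the disc. Therefore
$$|\chi(\lambda)|\ge\Gamma^{-l-1}\ \text{ for $\lambda$ in }G_l,\qquad|\chi(\lambda)|\le\Gamma^{-l}\ \text{ for $l$-heavy }\lambda.\tag{9}$$

*Step 3: Filters.* For $1\le j\le p$, let $w_j=(1+\Gamma^j\chi)^{-n}$. The function $(1+\Gamma^j\chi)^{-1}$ has nonnegative Taylor coefficients summing to one. Every product of such functions, evaluated at $T$, therefore has norm at most $M$.

For any $T'\in\mathcal P$,
$$\begin{aligned}\|w_j(T')\|&\le\eta&&\text{if }|\chi|\ge\Gamma^{1-j}\text{ on its spectrum},\\ \|I-w_j(T')\|&\le\eta&&\text{if }|\chi|\le\Gamma^{-1-j}\text{ on its spectrum}.\end{aligned}\tag{10}$$
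The first line is Lemma 4.1 applied to $(I+\Gamma^j\chi(T'))^{-1}$. In the second case, the eigenvalues of $w_j(T')$ lie within $n/\Gamma$ of one. Lemma 4.3(b), applied to $w_j(T')$, gives a bound $\lesssim n^2/\Gamma$.

Set $w_0=1$ and $w_{p+1}=0$. For $0\le j\le p$, define
$$\varphi_j=w_0\cdots w_j(1-w_{j+1}),\qquad\Lambda_j=\{z:\Gamma^{-j-2}<|\chi(z)|<\Gamma^{1-j}\},$$
omitting the lower bound when $j=p$. Then $\sum_j\varphi_j=1$.

Let $x_{ij}$ be the orthogonal projection of $\varphi_j(T)x_i$ onto $X(I_i)\cap X(\Lambda_j)$. Inside $X(I_i)$, apply the second line of (10) to $1-w_{j+1}$, modulo the subspace where $|\chi|>\Gamma^{-j-2}$. Then apply the first line to $w_j$ on that subspace, modulo $X(I_i)\cap X(\Lambda_j)$. The first step is unnecessary for $j=p$, and the second for $j=0$. We obtain
$$\|\varphi_j(T)x_i-x_{ij}\|\le C\eta\|x_i\|.\tag{11}$$

*Step 4: Square sums.* We claim that
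$$\sum_j\|x_{ij}\|^2\lesssim\|x_i\|^2.\tag{12}$$
Let $I_i$ belong to $G_l$. By (9), $x_{ij}=0$ for $j\ge l+2$. The three terms with $|j-l|\le1$ have norm at most $2M\|x_i\|$.

For $j\le l-2$, compare $T_1=T|_{X(I_i)}$ with $T_2=T_1/(1+\delta_{l-1})$. Since $\|T_1^k-T_2^k\|\le M\min\{1,k\delta_{l-1}\}$, Step 2 gives $\|\chi(T_1)-\chi(T_2)\|\le C\Gamma^{-l}$. The resolvent identity and telescoping then give
$$\|\varphi_j(T_1)-\varphi_j(T_2)\|\le CnL/\Gamma\le\eta.$$

The operator $T_2$ is a contraction for the form of Lemma 4.3(b). Moreover, $\sum_j|\varphi_j(z)|^2\le C$ in the disc. Indeed, each $z$ belongs to at most four sets $\Lambda_j$, and (10) gives $|\varphi_j(z)|\le2\eta$ for the other indices. Von Neumann's inequality for the column $(\varphi_j)_j$ proves (12).

*Step 5: The sum within one filter.* Let $y_j=\sum_ix_{ij}$. Only groups $G_l$ with $l\ge j-1$ contribute. Each of the four groups with $j-1\le l\le j+2$ has dimension at most $\nu/L$.

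The eigenvalues of later groups that lie in $\Lambda_j$ satisfy $d\le\delta_{j+2}$. By (9), none is $(j+2)$-heavy. Lemma 4.6 applies to their invariant subspace, and hence
$$\|y_j\|^2\lesssim U(\nu/L)\sum_i\|x_{ij}\|^2.\tag{13}$$

*Step 6: The sum over the filters.* Fix a residue class of indices modulo five. Take unit vectors $f$ and $f'$ spanned by its $y_{j'}$ with $j'\le j$ and $j'\ge j+5$, respectively. By (10),
$$\|w_{j+3}(T)f\|\le\eta,\qquad\|w_{j+3}(T)f'-f'\|\le\eta.$$
Let $cf$ be the orthogonal projection of $f'$ onto $\mathbb Cf$. Applying $w_{j+3}(T)$ to $f'-cf$ gives $M\sqrt{1-|c|^2}\ge1-2\eta$.

Lemma 4.5 thus applies with $\cos\theta=(1-2\eta)/M$, for which $2\theta/\pi\le\alpha+C\eta$. Adding the five classes gives
$$\Big\|\sum_jy_j\Big\|^2\lesssim L^\alpha\sum_j\|y_j\|^2.$$
By (11), $\|\sum_ix_i-\sum_jy_j\|^2\le\sum_i\|x_i\|^2$. Together with (12) and (13), this proves (8). ∎

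**Lemma 4.8.** Let $0\le b_0<\dots<b_p$ be integers, with $p\le6n$. Suppose that, apart from $k$ exceptions, the intervals $[b_{i-1},b_i]$ together contain the levels of at most $\nu$ eigenvalues. Then every $x\in X[b_0,b_p]$ has a decomposition
$$x=\sum_ix_i,\qquad x_i\in X[b_{i-1},b_i],\qquad\sum_i\|x_i\|^2\lesssim(U(\nu)+k)\|x\|^2.$$

**Proof.** Restrict $T$ to $X[b_0,b_p]$. Put $\Psi^0=0$, $\Psi^p=I$ and $\Psi^i=\Psi_{b_i}$ otherwise. Let $E_i=(I-\Psi^{i-1})\Psi^i$, and let $P_i$ be the orthogonal projection onto $X[b_{i-1},b_i]$. Lemma 4.4 gives
$$\|E_i\|\lesssim1,\qquad\|E_i-P_iE_i\|\lesssim\eta,\qquad\|E_i-(\Psi^i-\Psi^{i-1})\|\lesssim\eta.$$
Thus $E=\sum_iP_iE_i$ satisfies $\|E-I\|\le1/2$.

The corresponding estimates hold for $E_i^*$ and the spectral subspaces of $T^*$. Apply (6) separately to the even and odd non-exceptional indices, and the Cauchy–Schwarz inequality to the exceptions and errors. This gives
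$$\Big\|\sum_iE_i^*y_i\Big\|^2\lesssim(U(\nu)+k)\sum_i\|y_i\|^2.$$
By duality, $\sum_i\|E_ix\|^2\lesssim(U(\nu)+k)\|x\|^2$. Take $x_i=P_iE_iE^{-1}x$. ∎

### 4.4 The terminal set

The forms below are defined by multilevel decompositions, an idea familiar from the pre-conditioners of Bramble et al. [1990].

**Theorem 4.9.** For every $\varepsilon>0$, there is $C(M,\varepsilon)$ with the following property. For all $n,m\ge1$ and every $T$ satisfying Assumption 2.1, Problem 2.2 has a feasible point with $b_i=0$, $Q_i\succ0$ and
$$D\le C(M,\varepsilon)\,\frac{n^{\alpha+\varepsilon}}{\min\{m,n\}^{\alpha/2}}.$$

**Proof.** We may assume $m\le n$. We may also assume that $n$ is large, by padding $T$ with a zero block. Complexify $T$. The forms constructed below are restricted to real vectors at the end.

*Step 1: An increasing family of forms.* List zero and all nonnegative integers within distance one of an eigenvalue level. Append larger integers to obtain $0=a_0<\dots<a_{2^s}$ with $2^s\le6n$.

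A *block* is an interval $J=[a_{2^hi},a_{2^h(i+1)}]$ with $0\le h\le s$. It is *short* if $h=0$. A short block either contains no eigenvalue level or consists of two consecutive integers. On $X(J)$, choose a form $q_J$ by Lemma 4.3(a) if $J$ is short. Otherwise use Lemma 4.3(b) with $\delta=\Gamma^{-\min J}$.

For $t\in\{0,1,\dots,\infty\}$, define
$$R_t(x)=2(s+1)U(n)\min\Big\{\sum_Jq_J(x_J)\ \Big|\ x=\sum_Jx_J,\ x_J\in X(J)\Big\}.$$
The sums run over all short blocks and all blocks with $\min J\ge t$. As the square of a Hilbert quotient norm, $R_t$ is a Hermitian form.

The blocks split into $2(s+1)$ families of disjoint intervals, so (6) gives $R_t(x)\ge\|x\|^2$. Lemma 4.8, applied to the short blocks, gives $R_\infty(x)\lesssim n^2\|x\|^2$. Also, $T$ maps a decomposition of $x$ to a decomposition of $Tx$. Consequently, for $t\le t'$,
$$\|x\|^2\le R_t(x)\le R_{t'}(x)\le n^3\|x\|^2,\qquad R_t(Tx)\le(1+3\Gamma^{-t})R_t(x).\tag{14}$$

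*Step 2: Choice of $m$ time scales.* Order the eigenvalues by increasing level. For $1\le j<m$, let $t_j$ be the level of eigenvalue number $\lceil jn/m\rceil$. Set $t_0=0$, $t_m=\infty$ and $R^j=R_{t_j+2}$. At most $n/m$ eigenvalues have levels strictly between $t_{j-1}$ and $t_j$.

Cover $[t_{j-1},a_{2^s}]$ by short blocks until reaching a list point at least $t_j+2$, or the end of the list. Cover the remainder by at most $s+1$ blocks. All these blocks are allowed in $R^j$, and all but $O(\log n)$ lie strictly between $t_{j-1}$ and $t_j$. Lemma 4.8 gives
$$R^j(x)\lesssim U(n)U(n/m)\|x\|^2\qquad\text{for }x\in X[t_{j-1},\infty).$$

Let $\Pi_1=I$ and $\Pi_{j+1}=I-\Psi_{t_j}$. By Lemma 4.4, $\Pi_jx$ is within $\eta\|x\|$ of $X[t_{j-1},\infty)$. Using (14) for the error, we obtain
$$R^j(\Pi_jx)\lesssim U(n)U(n/m)\|x\|^2\qquad\text{for all }x.\tag{15}$$

*Step 3: The ellipsoids.* For $j<m$, put $F_j=\Pi_j-\Pi_{j+1}$ and $\delta_j=\Gamma^{-t_j-2}$. Define
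$$P(x)=n^{-3}R_\infty(x)+300n^5\sum_{j<m}\delta_j\sum_{k\ge0}\|T^kF_jx\|^2.$$
The range of $F_j$ lies in $X[0,t_j]$, where $d>\Gamma\delta_j$. By Lemma 4.1, the second term is $\lesssim n^8\Gamma^{-1}\|x\|^2$. Thus $P$ is positive definite and $P(x)\le2\|x\|^2$. Since $F_j$ commutes with $T$,
$$P(x)-P(Tx)\ge300n^5\sum_{j<m}\delta_j\|F_jx\|^2.\tag{16}$$
For $1\le j\le m$, set
$$V_j(x)=(1+1/m)^{j-m}R^j(\Pi_jx)+P(x).$$

*Step 4: Invariance.* By (14) and (16), $V_m(Tx)\le V_m(x)$. For $j<m$, there are two cases.

Suppose first that $R^j(\Pi_jx)\le100m^2R^j(F_jx)$. By (14), the first term of $V_j$ increases by at most $300n^5\delta_j\|F_jx\|^2$. Inequality (16) gives $V_j(Tx)\le V_j(x)$.

Otherwise, monotonicity in (14) and the triangle inequality give
$$R^{j+1}(\Pi_{j+1}x)\ge R^j(\Pi_jx-F_jx)\ge\Big(1-\frac1{10m}\Big)^2R^j(\Pi_jx).$$
Since
$$\Big(1+\frac1m\Big)\Big(1-\frac1{10m}\Big)^2\ge1+\frac3{5m}\ge1+3\delta_j,$$
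we obtain $V_j(Tx)\le V_{j+1}(x)$.

Hence $\Omega=\{x\mid3V_j(x)\le1,\ j=1,\dots,m\}$ is invariant. It lies in $\mathbb B$, because $3V_1(x)\ge\|x\|^2$. By (15), its loss satisfies $D^2\lesssim U(n)U(n/m)$. Lemma 4.7 completes the proof. ∎

**Remark 4.10.** Stiffness is unavoidable in Section 3. The proof of Lemma 4.3(a) gives a single ellipsoid with loss $O(\log n+\log(d_{\max}/d_{\min}))$, where $d_{\max}$ and $d_{\min}$ are the extreme values of $d$ on the spectrum.

## 5. MPC EXAMPLE

We now realize the examples as MPC problems. After elimination of the states, write the cost as $u^THu+h^Tu$ and the terminal state as $x_N=Fu+F_0x_0$. A constraint $\|Ex_N-e\|\le1$ contributes, up to a scalar factor, the diagonal block $EFH^{-1}F^TE^T$ to the Hessian of the dual problem solved by FAMA.

**Corollary 5.1.** For every horizon $N$, the matrix in Theorem 3.4 can be chosen as the LQR closed loop of a system with $B=I$ and positive definite weights. With the Riccati terminal cost, the dual Hessian block of $\mathbb B$ has condition number at most two. However, every invariant set of loss at most $D$, formed from at most $m$ half-spaces and bounded ellipsoids, includes an ellipsoid whose block has condition number at least $cn^{2\beta}/2$.

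**Proof.** Take $T=T_\sigma$. For small $\mu>0$, define
$$P_f=\mu\sum_{k\ge0}(T^k)^TT^k,\qquad R=I-P_f,\qquad K=-R^{-1}P_fT,$$
$$A=T-K,\qquad Q=\mu I-K^TRK.$$
Since $K=O(\mu)$, both $Q$ and $R$ are positive definite. Expansion gives
$$Q(x)+R(u)+P_f(Ax+u)=P_f(x)+\|u-Kx\|^2.$$
Thus $K$ is the LQR gain and $P_f$ is the Riccati solution.

In the variables $v_t=u_t-Kx_t$, the cost is a constant plus $\sum_t\|v_t\|^2$. Therefore
$$FH^{-1}F^T=\sum_{t<N}T^t(T^t)^T.$$
This matrix tends to $NI$ as $\sigma\to0$, so its condition number is at most two for small $\sigma$. For an ellipsoidal constraint, $Q_i$ is a positive multiple of $E^TE$. Theorem 3.4(b) gives the result. ∎

For instance, $M=\sqrt2$ gives $\alpha=1/2$. Up to factors $n^{o(1)}$, the worst-case loss falls from $n^{1/2}$ with one ellipsoid to $n^{1/4}$ with $n$ ellipsoids. It remains $n^{1/4}$ with $2^n$ constraints.

## 6. CONCLUSION

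For closed loops with fixed overshoot, the worst-case loss of invariant terminal sets with $m$ polytopic and ellipsoidal constraints was determined up to a factor $n^{o(1)}$. Additional constraints reduce the loss by $m^{\alpha/2}$ until $m$ reaches the state dimension, and give no further gain in the exponent. Under any prescribed bound on the loss, they do not improve the worst-case exponent of the largest condition number.

The lower bounds do not cover general second-order cone constraints or descriptions with auxiliary variables. Whether these permit a dimension-independent loss at polynomial size is left open.
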